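# Odd Cycles Are Not Enough: Learnability of Sparsely Interacting Crowds under Worker Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study skill estimation in the single-coin Dawid–Skene model when a few permanent workers share tasks with arbitrarily many temporary ones. Task sizes and the workloads of temporary workers are bounded, and skills lie above a positive floor $\kappa$. For a fixed crowd, Ma, Olshevsky, Saligrama and Szepesvári showed that learnability hinges on a single odd cycle in the interaction graph. We find the exact condition under turnover. If interacting workers share at least two tasks, the skill of a lone permanent worker is learnable for every floor if and only if the generating function of the odd cycles attached to that worker has radius of convergence zero. The criterion extends to several permanent workers and to label regret on their tasks. For $\kappa$ small in terms of the size and workload bounds, we also prove a minimax lower bound for every finite assignment. It implies that a lone permanent worker cannot be assessed with fewer than order $(c/\kappa^2)^\ell$ coworkers when all odd cycles are longer than $\ell$. This holds even when the signless Laplacian has a constant spectral gap and the Cramér–Rao bound is polynomially small.

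**Keywords:** crowdsourcing, rank-one matrix completion, minimax lower bounds, incidental parameters

## 1. Introduction

A crowdsourcing platform that wants to weight votes correctly must estimate its workers' skills, usually without any true labels. In the single-coin model, the correlation between workers $i$ and $j$ is the product $s_is_j$ of their skills. Ma et al. (2019) determined when these products suffice. For a finite, connected crowd, once a global sign is fixed, the graph of pairs that interact infinitely often must contain an odd cycle. They also bounded the error in terms of the signless Laplacian of the graph and the smallest number of tasks shared by an interacting pair.

One motivation for their work is that workers do not stay long. Their guarantees, however, become accurate only as the same pairs meet again and again. On a platform with turnover, the data grow because new workers arrive. Nobody can hope to learn the skill of a worker who leaves after ten tasks. One can still hope that many such workers will calibrate the few who stay, since they create many odd cycles and can make the Fisher information arbitrarily large.

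We determine when this happens. Throughout, a constant $D$ bounds the number of permanent workers, the size of a task and the workload of a temporary worker. The graph is otherwise arbitrary. Our contributions are the following.

1. We characterize learnability under turnover, for positive skills bounded away from zero and pairs that share at least two tasks (Theorem 1). The odd-cycle condition survives with a new notion of edge. Two permanent workers are joined only if the number of paths between them through temporary workers is infinite at some length or outgrows every exponential in the length.

2. For every finite assignment and every floor $\kappa\le\kappa_0(D)$, we bound the minimax error from below using a generating function of paths and odd cycles, evaluated at $C\kappa^2$ (Theorem 2). When pairs share at least two tasks, an explicit estimator attains the same expression at $c\kappa^4$, up to a factor $O(\kappa^{-4})$. If the temporary workers also induce a bipartite graph, it attains it at $c\kappa^2$.

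3. For such floors, calibrating a lone permanent worker requires a crowd of size exponential in the odd girth, on every graph (Corollary 1). In particular, calibration can fail on expanders whose signless Laplacian has smallest eigenvalue at least $1/2$ (Corollary 2). A spectral gap and a heavy workload for the worker of interest therefore cannot replace repeated interaction.

*The lower bound rests on a construction that may be useful elsewhere. A crowd with bounded workloads in which everyone has positive skill can produce exactly the same label distribution as a crowd consisting mostly of spammers, who cut the interaction graph into small pieces.*

## 2. Related Work

*Skill Estimation:* The model is a special case of that of Dawid and Skene (1979). Bonald and Combes (2017) obtain minimax bounds for a fixed crowd with random assignments. Ma et al. (2019) treat arbitrary interaction graphs on a fixed crowd. Their obstruction multiplies the skills on one side of a bipartite graph by a constant and divides those on the other side by it. We apply this rescaling separately inside many random clusters.

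*Matrix Completion on General Graphs:* Király and Theran (2013) estimate entries of a rank-one matrix from alternating products along paths. The closest quantitative work we know is that of Chen, Xi and Yu (2024). For rank-one matrices, their upper bound depends on the number and the lengths of edge-disjoint paths. Their lower bound uses a minimum cut, and the two match for dense or specially structured patterns. We prove that, in the crowdsourcing model, an exponential cost in path length is unavoidable on every graph.

Hendrickx et al. (2020) exhibit exponential error growth under large arbitrary perturbations and remove it when bounds on the entries are known. Our lower bound holds with known bounds and unbiased noise. For pairwise comparisons, Chen (2023) shows that the Cramér–Rao rate is attained, up to logarithmic factors, given sufficiently many samples.

*Synchronization and Percolation:* Abbe et al. (2017) average products along overlapping paths, as our estimator does. Abbe and Boix-Adserà (2018) and Polyanskiy and Wu (2018) bound the information between distant vertices by a percolation probability when the vertex variables are independent. In our problem, a known i.i.d. law for the temporary skills would reveal a permanent skill through the adjacent edges alone. We instead construct two dependent priors and hide the percolation in them.

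*Incidental Parameters:* Temporary skills are incidental parameters in the sense of Neyman and Scott (1948). Information bounds are known to be unattainable in some semiparametric models (Ritov and Bickel, 1990). We borrow two tools: hiding mass at zero by matching moments, as in Wu and Yang (2019), and the theory of partition functions with small weights (Kotecký and Preiss, 1986; Dobrushin, 1996). To our knowledge, the spanning-tree weighting that lets us combine them is new.

**Notation and conventions:** The letters $c,C,C_1,\dots$ and $\kappa_0$ denote positive constants that depend only on $D$. The values of $c$ and $C$ may change between occurrences. We write KL for Kullback–Leibler divergence. Proofs of the lemmas and theorems are in the appendix.

## 3. Formal problem statement

The workers form a finite set $P$ of *permanent* workers and a disjoint, finite or countable set $V$ of *temporary* workers. A known assignment gives each task $t=1,2,\dots$ a nonempty set $A_t$ of workers. There may be finitely or infinitely many tasks.

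An instance consists of skills $s_i\in(0,1]$ and true labels $g_t\in\{\pm1\}$. Worker $i\in A_t$ reports $Y_{it}=g_t$ with probability $(1+s_i)/2$ and reports $-g_t$ otherwise, independently of all other reports. A worker of skill $0$, called a *spammer*, will appear only in proofs.

Let $N_{ij}$ be the number of tasks shared by distinct workers $i$ and $j$. The interaction graph $G$ joins them when $N_{ij}>0$. For a finite assignment, the signless Laplacian $L_{\rm s}$ is defined by $x^\top L_{\rm s}x=\sum_{\{i,j\}}N_{ij}(x_i+x_j)^2$.

**Definition 1 (Turnover).** Let $D\ge3$. An assignment is *$D$-bounded* if $|P|\le D$, every task has at most $D$ workers, and every temporary worker has at most $D$ tasks. It is *doubled* if $N_{ij}\ne1$ whenever $i$ or $j$ is temporary.

Permanent workers may have any workload. Temporary workers have degree at most $\Delta:=D^2$ in $G$.

A task is a *core task* if all its workers are permanent. Let $\mathcal K_T$ be the set of core tasks among the first $T$ tasks. Let $e_t(s)$ be the Bayes error on task $t$ when the skills are known and the truth is uniform. A method that sees the labels of the first $T$ tasks and outputs predictions $\hat g_t$ has *core regret*
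$$\frac1{|\mathcal K_T|}\sum_{t\in\mathcal K_T}\big(\mathbb P(\hat g_t\ne g_t)-e_t(s)\big).$$

**Definition 2 (Learnability).** Fix an infinite assignment, and let $\Theta$ be the set of all instances with $\inf_i s_i>0$. The skill of $u\in P$ is *learnable* if some estimator based on the first $T$ tasks converges in probability to $s_u$ on every instance in $\Theta$. The *core is learnable* if some method has core regret with limit superior at most $0$ on every instance in $\Theta$.

For a finite assignment, the minimax error is
$$R_u(\kappa)=\inf_{\hat s_u}\ \sup_{s\in[\kappa,1]^{P\cup V},\ g}\ \mathbb E(\hat s_u-s_u)^2 .$$

### 3.1 Routes

**Definition 3 (Routes).** A *route* is one of the following subgraphs of $G$.

- A path between distinct $u,v\in P$ whose interior vertices are temporary. Its *type* is $(u,v,+1)$ if its length is odd and $(u,v,-1)$ if its length is even. The order of $u$ and $v$ is immaterial. A one-edge path is counted once for each task shared by $u$ and $v$.
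- A *lollipop* at $u\in P$, of type $(u,u,+1)$. This is an odd cycle together with a path from $u$, the *stem*, that meets the cycle only in its last vertex. The stem may have length zero. All vertices other than $u$ are temporary.

Let $|\gamma|$ be the number of temporary workers on a route $\gamma$. There are at most $D^2$ types, and each type $\alpha$ has the generating function
$$Z_\alpha(p)=\sum_{\gamma\text{ of type }\alpha}p^{|\gamma|}.$$

A route of type $(u,v,\chi)$ will measure $s_us_v^{\chi}$. We therefore say that a direction $h\in\{-1,0,1\}^P$ for the log-skills *violates* this type, and its routes, if $h_u+\chi h_v\neq0$. Put
$$Z_h(p)=\sum_{\alpha\text{ violated by }h}Z_\alpha(p),\qquad Z_u^*(p)=\min_{h:\,h_u=1}Z_h(p).$$
When $P=\{u\}$, the function $Z_u^*$ is simply the generating function of the lollipops at $u$.

View types as signed edges and loops on $P$. A set of types *anchors* $u$ if it supports a closed walk from $u$ with an odd number of steps of sign $+1$.

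**Lemma 1.** *A set of types anchors $u$ if and only if every $h$ with $h_u=1$ violates one of its members. In that case the closed walk can be chosen with at most $2D$ steps.*

## 4. Estimation along Routes

With a bounded number of tasks per edge, dividing by empirical correlations introduces a bias that does not average out. We avoid it by summing over routes before dividing.

Assume the assignment is doubled. Traverse a route $\gamma$ of type $(u,v,\chi)$ as a walk $u=i_0,i_1,\dots,i_\ell=v$. A lollipop is traversed down the stem, around the cycle and back up the stem. For step $j$, choose a task $t_j$ shared by $i_{j-1}$ and $i_j$. A one-edge route uses its own task. For a lollipop with a stem of length $a$, require $t_j\neq t_{\ell+1-j}$ for $1\le j\le a+1$, which doubling permits. Define
$$X_\gamma=\prod_{j\text{ odd}}Y_{i_{j-1}t_j}Y_{i_jt_j},\qquad X'_\gamma=\prod_{j\text{ even}}Y_{i_{j-1}t_j}Y_{i_jt_j}.$$

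The only steps of equal parity that share a worker are the pairs $\{j,\ell+1-j\}$ just mentioned. So no label occurs twice in either product. With $w_\gamma=s_{i_1}\cdots s_{i_{\ell-1}}$, independence gives, for every truth $g$,
$$(\mathbb EX_\gamma,\ \mathbb EX'_\gamma)=\begin{cases}(s_us_vw_\gamma,\ w_\gamma)&\text{if }\chi=+1,\\ (s_uw_\gamma,\ s_vw_\gamma)&\text{if }\chi=-1.\end{cases}\tag{1}$$

For a nonempty finite family $\Gamma$ of routes of this type and a number $q>0$, let
$$M=\sum_{\gamma\in\Gamma}q^{|\gamma|}X_\gamma,\qquad M'=\sum_{\gamma\in\Gamma}q^{|\gamma|}X'_\gamma .$$
Then $\mathbb EM/\mathbb EM'=s_us_v^\chi$, whatever the temporary skills are.

Along a closed walk that anchors $u$, a product of these ratios with suitable exponents $\pm1$ telescopes to $s_u^2$. The *route estimator* forms the same product of the ratios $M/M'$, takes its square root and clips it to $[0,1]$. It returns $0$ if any of the sums is nonpositive.

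**Lemma 2.** *Consider a doubled $D$-bounded assignment and $0<\kappa\le1$. Let $b=1$ if $G[V]$ is bipartite and $b=2$ otherwise. Suppose a set of types anchors $u$, and each of these types has a finite family of routes with $\sum_\gamma(c\kappa^{2b})^{|\gamma|}\ge z>0$. Then the route estimator with $q=c\kappa^b$ has mean squared error at most $C\kappa^{-4}/z$ on every instance with all skills at least $\kappa$.*

## 5. Theoretical Results

The route estimator discounts long routes exponentially. The results below show that, for small floors, no estimator can avoid this loss.

### 5.1 Learnability

Call a type $\alpha$ *abundant* if $Z_\alpha(p)=\infty$ for every $p>0$. If $a_m$ counts its routes with $m$ temporary workers, this means that some $a_m$ is infinite or that $\limsup_m a_m^{1/m}=\infty$. Call a pair $\{u,v\}\subseteq P$ *frequent* if the fraction of tasks $t\in\mathcal K_T$ with $A_t=\{u,v\}$ does not tend to zero.

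**Theorem 1 (Learnability under turnover).** *Fix an infinite, doubled, $D$-bounded assignment.*

1. *The skill of $u\in P$ is learnable if and only if the abundant types anchor $u$.*
2. *If there are infinitely many core tasks, the core is learnable if and only if the abundant types anchor both members of every frequent pair.*

*Both "only if" statements hold without doubling. When either condition fails, learning already fails on the instances with all skills at least $\kappa$, for some $\kappa>0$ depending on the assignment.*

When $V$ is empty, the abundant types are the pairs with $N_{uv}=\infty$. We then recover the odd-cycle condition of Ma et al. for positive skills.

### 5.2 Finite-Task Bounds

**Theorem 2 (Minimax error).** *For every finite $D$-bounded assignment, every $u\in P$ and every $0<\kappa\le\kappa_0$,*
$$R_u(\kappa)\ \ge\ \frac{c}{1+Z_u^*(C\kappa^2)} .$$
*If the assignment is doubled, then also*
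$$R_u(\kappa)\ \le\ \frac{C\kappa^{-4}}{1+Z_u^*(c\kappa^{2b})},$$
*where $b=1$ if $G[V]$ is bipartite and $b=2$ otherwise.*

All our negative results come from the next theorem.

**Theorem 3 (Indistinguishable crowds).** *Fix a finite $D$-bounded assignment, $0<\kappa\le\kappa_0$, $h\in\{-1,0,1\}^P$ and $0<\delta\le1$. There are probability measures $\mu_+$ and $\mu_-$ on $[\kappa,1]^{P\cup V}$ with the following properties. Under $\mu_\pm$, every $u\in P$ has skill $e^{\pm\delta h_u}/3$. With independent uniform true labels, the resulting laws $\mathbb P_\pm$ of all the observed labels satisfy*
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\delta^2Z_h(C\kappa^2).$$

Here is the idea of the proof. Suppose spammers were allowed. We could make all but a fraction $O(\kappa)$ of the temporary workers spammers, leaving small clusters. A cluster that supports no violated route can be rescaled to cancel the change in the permanent skills.

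The likelihood has degree at most $D$ in each temporary skill. A spammer can therefore be replaced by a *signed* mixture of skills in $[\kappa,1]$, with negative part $O(\kappa)$. The difficulty is to keep the whole prior nonnegative. A long cycle can be cut in many places, and the negative contributions of these cuts add up. We compensate by weighting each cluster by a count of spanning trees. The mass of each skill vector then splits into one partition function per tree, and each of these is positive.

## 6. Examples

*Disjoint Cycles:* Let $P=\{u\}$, and let $G$ consist of odd cycles that meet only in $u$, with two two-worker tasks per edge. If there are $m!$ cycles of length $2m+1$ for every $m$, then $s_u$ is learnable. If there are $100^m$, it is not.

*Necessity of Doubling:* Let every task go to $u$ and two new workers who never return. There are infinitely many triangles at $u$. With uniform truth, the law of a task is determined by its three expected pairwise products. These equal $(0.4,0.4,0.25)$ when $s_u=0.8$ and both newcomers have skill $0.5$. They are the same when $s_u=1$ and the newcomers share a skill drawn uniformly from $\{0.1,0.7\}$. So $s_u$ is not learnable, and the "if" part of Theorem 1 fails without doubling.

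*Influence of Odd Girth:* The next bound needs no information about the graph beyond its size and its short odd cycles.

**Corollary 1.** *Consider a finite $D$-bounded assignment with $P=\{u\}$, and let $0<\kappa\le\kappa_0$. Suppose every lollipop has at least $\ell\ge1$ temporary workers, as happens when all odd cycles are longer than $\ell$. If $|V|\le c\,(c/\kappa^2)^\ell$, then for every estimator there is an instance with skills in $[\kappa,1]$ on which*
$$\mathbb P(|\hat s_u-s_u|\ge0.39)\ge0.49 .$$

*Proof.* At most $|V|C^m$ routes have $m$ temporary workers (Appendix A). Theorem 3 with $h_u=\delta=1$ therefore gives $\mathrm{KL}\le C|V|(C\kappa^2)^\ell$. For $c$ small, Pinsker's inequality bounds the total variation distance by $0.02$. The two values of $s_u$ are $e/3$ and $1/(3e)$, which differ by more than $0.78$. ∎

The base $\kappa^{-2}$ is optimal up to a constant factor. For even $\ell$, Lemma 2 shows that $(C/\kappa^2)^{\ell+2}$ doubled cycles of length $\ell+1$, meeting only in $u$, give mean squared error below $10^{-4}$.

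*Influence of the Spectral Gap:* With two workers per task and skills in $[\kappa,1)$, the Fisher information of the log-skills is at least $\kappa^4L_{\rm s}$. The Cramér–Rao bound for $s_u$ is thus at most $\kappa^{-4}(L_{\rm s}^{-1})_{uu}$. It can be far below the true error, even on an expander.

**Corollary 2.** *Fix an integer $n\ge1$ and $0<\varepsilon<1/2$. There are a floor $\kappa>0$ and assignments with arbitrarily many workers $W$, two workers per task and $n$ tasks per edge, each containing a worker $u$ with*
$$\lambda_{\min}(L_{\rm s})\ge\tfrac12,\qquad (L_{\rm s}^{-1})_{uu}\le 2(W-1)^{-1+\varepsilon},\qquad R_u(\kappa)\ge0.07 .$$

*Proof.* Lubotzky, Phillips and Sarnak (1988) construct arbitrarily large $6$-regular graphs, on vertex sets $V$, whose adjacency eigenvalues are all at least $-2\sqrt5$ and whose girth is at least $\frac23\log_5|V|$. Let $\ell=\lfloor\varepsilon\log_5|V|\rfloor$. Let $K$ be a maximal set of vertices at pairwise distance at least $\ell$. The balls of radius $\ell-1$ around $K$ cover $V$, so $|K|\ge|V|/5^\ell\ge|V|^{1-\varepsilon}$.

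Join a new worker $u$ to $K$ and put $n$ tasks on every edge. Since $6-2\sqrt5>3/2$,
$$x^\top L_{\rm s}x\ \ge\ \tfrac32\sum_{v\in V}x_v^2+\sum_{v\in K}(x_u+x_v)^2\ \ge\ \tfrac12\sum_{v\in V}x_v^2+\tfrac{|K|}2x_u^2 .$$
This proves the first two claims.

The assignment is $7n$-bounded, every lollipop has at least $\ell$ temporary workers, and $|V|\le5^{(\ell+1)/\varepsilon}$. So Corollary 1 applies for large $|V|$ once $\kappa$ is small in terms of $n$ and $\varepsilon$. Finally, $0.49\cdot0.39^2>0.07$. ∎

## 7. Conclusions

Under turnover with bounded workloads, the odd-cycle criterion holds for doubled assignments once edges are replaced by abundant families of routes. For small skill floors, a generating function of routes controls the minimax error, and the signless Laplacian can badly underestimate that error.

Two questions remain open. When the temporary workers contain odd cycles of their own, Theorem 2 leaves a gap between the arguments $C\kappa^2$ and $c\kappa^4$. Also, our lower bounds require $\kappa\le\kappa_0(D)$, so they do not cover skills known to lie in a narrow range.

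# Appendix

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $h$ violates no type in the set, it changes sign across every $+1$ step and is constant across every $-1$ step. An anchoring walk then forces $h_u=-h_u$.

Conversely, suppose there is no anchoring walk. Then all walks from $u$ to a given $v$ have the same parity of $+1$ steps. Put $h_v=1$ for even parity, $h_v=-1$ for odd parity, and $h_v=0$ if $v$ is unreachable. This $h$ has $h_u=1$ and violates no type in the set.

Finally, a shortest anchoring walk visits each pair (vertex, parity) at most once. ∎

We use two counting facts. A *connected set* will always mean a nonempty subset of $V$ that is connected in $G[V]$.

First, at most $\Delta^{2m}$ connected sets of size $m$ contain a given vertex, since each is the range of a walk of length $2(m-1)$ from that vertex.

Second, at most $C^m$ routes with $|\gamma|=m\ge1$ contain a given temporary worker. Indeed, the temporary vertices of such a route form a connected set, and the route is specified by a subset of the at most $\Delta m$ edges incident to that set.

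**Lemma 3.** *Consider a finite family of objects $\beta$. Each has an integer size $|\beta|\ge0$ and a set $\mathcal T(\beta)$ of at most $C_1(|\beta|+1)$ tasks. Suppose each task belongs to at most $C_1^{m+1}$ objects of size $m$. Then there is $C_2$, depending only on $C_1$, such that for all $q>0$,*
$$\sum_t\Big(\sum_{\beta:\,t\in\mathcal T(\beta)}q^{|\beta|}\Big)^2\le C_2\sum_\beta(C_2q^2)^{|\beta|}.$$

*Proof.* For each $t$ we have $\sum_{\beta:\,t\in\mathcal T(\beta)}(2C_1)^{-|\beta|}\le2C_1$. By Cauchy–Schwarz, the square indexed by $t$ is at most $2C_1\sum_{\beta:\,t\in\mathcal T(\beta)}(2C_1q^2)^{|\beta|}$. Sum over $t$ and use $|\beta|+1\le2^{|\beta|}$. ∎

*Proof of Lemma 2.* A route visits each temporary worker at most twice. If $G[V]$ is bipartite, all stems have length zero and each temporary worker is visited once. Hence $w_\gamma\ge\kappa^{b|\gamma|}$.

The routes in a family $\Gamma$, with their chosen tasks, satisfy the hypotheses of Lemma 3. Take $c=1/C_2$ and $q=c\kappa^b$, and write $z_\Gamma=\sum_{\gamma\in\Gamma}(c\kappa^{2b})^{|\gamma|}$. By (1), both $\mathbb EM$ and $\mathbb EM'$ are at least $\kappa^2z_\Gamma$.

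Statistics of routes with no common chosen task are independent, and all covariances are at most $1$. Lemma 3 therefore bounds the variances of $M$ and $M'$ by $C_2z_\Gamma$.

The estimator uses at most $4D$ such sums. Their relative errors $\xi_j$ satisfy $\mathbb E\xi_j^2\le C_2\kappa^{-4}/z$. If all $|\xi_j|\le1/2$, the estimate before clipping is $s_u\prod_j(1+\xi_j)^{\pm1/2}$, so its error is at most $C\sum_j|\xi_j|$. Otherwise the error is at most $1\le2\sum_j|\xi_j|$. Squaring and taking expectations finishes the proof. ∎

## B. Proof of Theorem 1

This section and the next use Theorem 3, which is proved independently in Appendix D.

*Sufficiency in part 1.* For each integer $j\ge1$ and each abundant type, choose a finite family of routes that satisfies the hypothesis of Lemma 2 with $\kappa=1/j$ and $z=j^5$. The resulting estimator has mean squared error at most $C/j$ whenever $\inf_is_i\ge1/j$. After $T$ tasks, use the largest $j\le T$ whose chosen tasks have all been observed. This $j$ tends to infinity, so the estimator is consistent on $\Theta$.

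*Sufficiency in part 2.* Core tasks have finitely many possible worker sets, and sets whose frequency tends to zero can be ignored. On a one-worker task, following the worker is optimal.

If a set of at least three workers recurs infinitely often, each member lies on a triangle of abundant $+1$ types and is anchored. Members of frequent pairs are anchored by assumption.

On each such task $t$, apply the Bayes rule for the skill estimates from the first $t-1$ tasks, breaking ties by the first worker's label. This rule is an odd function of the labels of $t$, so its error does not depend on $g_t$. Its excess error is at most twice the total variation distance between the true and estimated laws of the truth and labels of $t$. Its expected excess error is therefore at most $\sum_{i\in A_t}\mathbb E|\hat s_i-s_i|$, which tends to zero.

*Necessity in part 1.* Suppose the abundant types do not anchor $u$. By Lemma 1, some $h$ with $h_u=1$ violates no abundant type. There are finitely many types, so $Z_h(C\kappa^2)<\infty$ for some $0<\kappa\le\kappa_0$. Choose $\delta>0$ so that the bound in Theorem 3, evaluated on the whole assignment, is at most $1/2$.

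Apply Theorem 3 to the first $T$ tasks, giving skill $\kappa$ to temporary workers who have not yet appeared. Every route of this truncated assignment is a route of the whole one. By Pinsker's inequality, the two laws of the first $T_0$ tasks are within total variation $1/2$ for every $T_0\le T$.

The space $[\kappa,1]^{P\cup V}$ is compact and metrizable, so both priors converge weakly along a subsequence as $T\to\infty$. Call the limits $\mu_\pm$. The probabilities of the labels of finitely many tasks are continuous in $s$. So under $\mu_+$ and $\mu_-$, the laws of any finite set of tasks are within total variation $1/2$.

Under these priors $s_u$ takes the distinct values $e^{\pm\delta}/3$. By dominated convergence, a consistent estimator would give a test whose two error probabilities tend to zero. This is a contradiction.

*Necessity in part 2.* Let $u$ be an unanchored member of a frequent pair $\{u,v\}$, and take $h$ and $\mu_\pm$ as above. The type $(u,v,+1)$ is abundant, so $h_v=-1$. Thus $s_u-s_v=\pm d$ under $\mu_\pm$, where $d=(e^\delta-e^{-\delta})/3$.

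Draw the sign uniformly, then the skills from the corresponding prior, and then independent uniform truths. Every core task has nonnegative expected excess error.

Now let $A_t=\{u,v\}$, and fix one of the two label patterns in which the workers disagree. The joint probabilities of this pattern with the two values of $g_t$ differ by $d/4$, and the Bayes rule follows the better worker. The method's prediction on this pattern is therefore a test of the sign, based on the other tasks. Any such test has average error at least $1/4$. So the expected excess error on $t$ is at least $2\cdot(d/4)\cdot(1/4)=d/8$.

Since the pair is frequent, the expected core regret has positive limit superior. The regret is bounded, so the reverse Fatou lemma gives an instance with the same property. ∎

## C. Proof of Theorem 2

For the lower bound, let $h$ attain $Z_u^*(C\kappa^2)$. Apply Theorem 3 with $\delta^2=c/(1+Z^*_u(C\kappa^2))$, where $c$ is small enough that the total variation distance is at most $1/2$. The two values of $s_u$ differ by at least $2\delta/3$. Under one of the priors, any estimator therefore errs by at least $\delta/3$ with probability at least $1/4$. Hence $R_u(\kappa)\ge\delta^2/36$.

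For the upper bound, let $p=c\kappa^{2b}$. Since $R_u(\kappa)\le1$, we may assume $Z_u^*(p)\ge1$. Every $h$ with $h_u=1$ violates a type $\alpha$ with $Z_\alpha(p)\ge Z_u^*(p)/D^2$. By Lemma 1 these types anchor $u$, and Lemma 2 applies with $z=Z_u^*(p)/D^2$. ∎

## D. Proof of Theorem 3

Temporary workers with no task can be given skill $\kappa$ and discarded, so we assume $V$ is finite.

### D.1 Partition functions with small weights

Given complex weights $w(U)$ on the connected sets, define for $B\subseteq V$
$$\Xi_w(B)=\sum_{S\subseteq B}\ \prod_{U\text{ component of }G[S]}w(U).$$
The following facts are standard (Kotecký and Preiss, 1986; Dobrushin, 1996). We prove the form we need.

**Lemma 4.** *Let $\varepsilon_0=(3\cdot2^{\Delta+1}\Delta^2)^{-1}$.*

*(a) If $|w(U)|\le\varepsilon_0^{|U|}$ for all $U$, then $\Xi_w(B)\ne0$ for all $B$. If the weights are also real, then $\Xi_w(B)>0$.*

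*(b) Let $0<q\le\varepsilon_0/2$ and $0<\delta\le1$. Suppose real weights $w,w'$ satisfy $|w(U)|,|w'(U)|\le q^{|U|}$ and $|w(U)-w'(U)|\le\delta q^{|U|}$ for all $U$. Then*
$$\log\frac{\Xi_w(V)}{\Xi_{w'}(V)}=\sum_{U\text{ connected}}\psi_U,\qquad|\psi_U|\le\delta\,(8q/\varepsilon_0)^{|U|}.$$
*Here $\psi_U$ depends only on the weights of subsets of $U$, and vanishes if $w$ and $w'$ agree on those subsets.*

*Proof.* (a) We show by induction on $|B|$ that $|\Xi_w(B)/\Xi_w(B\setminus v)-1|\le1/2$ for $v\in B$. Write $\overline U$ for $U$ together with its neighbors in $V$. Then
$$\Xi_w(B)=\Xi_w(B\setminus v)+\sum_{U:\ v\in U\subseteq B}w(U)\,\Xi_w(B\setminus\overline U).$$
By induction, $|\Xi_w(B\setminus\overline U)|\le2^{(\Delta+1)|U|}|\Xi_w(B\setminus v)|$. So the ratio differs from $1$ by at most $\sum_{m\ge1}(\Delta^22^{\Delta+1}\varepsilon_0)^m=1/2$. Part (a) follows because $\Xi_w(\emptyset)=1$.

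(b) On the polydisc of weights in (a), let $\log\Xi_w(B)$ be the continuous branch that vanishes at $w=0$. It is the sum of the principal logarithms of $|B|$ successive ratios. So it is holomorphic and has modulus at most $|B|$. Define
$$\Phi_U(w)=\sum_{B\subseteq U}(-1)^{|U\setminus B|}\log\Xi_w(B).$$
Möbius inversion gives $\log\Xi_w(V)=\sum_{U\subseteq V}\Phi_U(w)$. The logarithm is additive over sets with no edge between them, so $\Phi_U=0$ unless $U$ is connected. Put $\psi_U=\Phi_U(w)-\Phi_U(w')$.

To bound $\psi_U$, consider the weights
$$w_\zeta(U')=\big(w'(U')+\zeta_0(w(U')-w'(U'))\big)\prod_{v\in U'}\zeta_v,$$
where $|\zeta_0|\le1/\delta$ and $|\zeta_v|\le r:=\varepsilon_0/(2q)$. They satisfy the hypothesis of (a). The difference between $\Phi_U(w_\zeta)$ and its value at $\zeta_0=0$ has modulus at most $2|U|2^{|U|}\le4^{|U|}$.

This difference vanishes when $\zeta_0=0$. It also vanishes when $\zeta_v=0$ for some $v\in U$, because the terms $B$ and $B\cup\{v\}$ then cancel. The Schwarz lemma, applied in each of these variables, bounds its value at $\zeta=(1,\dots,1)$ by $\delta(4/r)^{|U|}$. ∎

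### D.2 The two priors

**A lifted graph.** Form a simple graph on $(V\times\{-1,0,1\})\cup\{o\}$ as follows. Join $(v,x)$ to $(v',-x)$ whenever $v$ and $v'$ are adjacent in $G$. Join the root $o$ to $(v,-h_u)$ whenever $v$ is adjacent to $u\in P$. Every vertex other than $o$ has degree at most $\Delta$.

For $S\subseteq V$, let $I(S)$ be the set of non-root vertices reachable from $o$ inside $(S\times\{-1,0,1\})\cup\{o\}$. For $v\in S$, put
$$J_v(S)=\{x:(v,x)\in I(S)\}.$$
These are the rescaling exponents that the permanent workers impose on $v$ through $S$. Both $I(S)$ and $J_v(S)$ increase with $S$. Let $\tau(S)\ge1$ be the number of spanning trees of the lifted graph induced on $I(S)\cup\{o\}$.

**One-worker measures.** Take $\kappa_0\le1/200$, and fix $D$ equally spaced points $y_1,\dots,y_D$ spanning $[1/20,1/10]$. Fix a sign $\sigma\in\{+1,-1\}$. For $J\subseteq\{-1,0,1\}$, let $\rho_J$ be the law of $ye^{\delta k}$. Here $y$ is uniform on $\{y_1,\dots,y_D\}$, and $k$ is independent of $y$ and uniform on
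$$\begin{cases}\{0\}&\text{if }J=\emptyset,\\ \sigma x+\{-1,0,1\}&\text{if }J=\{x\},\\ \{-2,-1,0,1,2\}&\text{if }|J|\ge2.\end{cases}$$
Each $\rho_J$ is supported in $(\kappa,3/4)$. The sets of exponents grow with $J$, so
$$\rho_{J'}\le5\rho_J\quad\text{whenever }J'\subseteq J.\tag{2}$$

Lagrange interpolation gives a signed measure $\nu$ on $\{\kappa,y_1,\dots,y_D\}$ such that $\int f\,d\nu=f(0)$ for all polynomials $f$ of degree at most $D$. Its masses are
$$\nu(\kappa)=\prod_j\frac{y_j}{y_j-\kappa}>0,\qquad\nu(y_j)=\frac{-\kappa}{y_j-\kappa}\prod_{i\ne j}\frac{y_i}{y_i-y_j}.$$
Since $\rho_J(y_j)\ge1/(5D)$, there is a constant $C_3$ with
$$|\nu(y)|\le C_3\kappa\,\rho_J(y)\quad\text{for all }J\text{ and all }y\ne\kappa.\tag{3}$$

**Cluster weights.** Put $\eta=\varepsilon_0/8$, $\Lambda=5/\eta$ and $\lambda=C_3\kappa/\eta$. Define
$$F(S)=\lambda^{|S|}\Lambda^{|I(S)|}\tau(S).$$
This weight does not depend on $\sigma$.

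The lifts of different components of $G[S]$ are joined only through $o$. So $J_v(S)$ depends only on the component of $v$, and $F(S)$ is the product of $F(U)$ over the components $U$. A spanning tree is determined by the parent of each non-root vertex, so
$$F(U)\le(\lambda\Lambda^3\Delta^3)^{|U|}\le(C\kappa)^{|U|}.\tag{4}$$

**The priors.** Give each $u\in P$ the skill $e^{\sigma\delta h_u}/3$. For the temporary skills, take
$$\mu_\sigma=\frac1{\Xi_F(V)}\sum_{S\subseteq V}F(S)\ \bigotimes_{v\in S}\rho_{J_v(S)}\ \otimes\ \bigotimes_{v\notin S}\nu .\tag{5}$$
This is a finitely supported signed measure of total mass $1$ on $[\kappa,1]^V$.

### D.3 The priors are nonnegative

**Lemma 5.** *The measure $\mu_\sigma$ is a probability measure.*

*Proof.* Fix a vector $s$ of temporary skills. We show that $\mu_\sigma(s)\ge0$.

*Step 1: normalization.* Let $B=\{v:s_v\ne\kappa\}$, $I^*=I(B)$ and $J_v^*=J_v(B)$. Only sets $S\subseteq B$ contribute to (5). Each vertex outside $B$ contributes the positive factor $\nu(\kappa)$.

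If $\rho_{J^*_v}(s_v)=0$ for some $v\in B$, then every term vanishes by (2) and (3). Assume this is not the case.

For $v\in B$, a *state* is either a subset of $J_v^*$ or a symbol $\times$, which stands for $v\notin S$. Define
$$\varphi_v(J)=\frac{\Lambda^{|J|}\rho_J(s_v)}{\Lambda^{|J_v^*|}\rho_{J_v^*}(s_v)},\qquad\varphi_v(\times)=\frac{\nu(s_v)}{\lambda\Lambda^{|J_v^*|}\rho_{J_v^*}(s_v)}.$$
Call $J_v^*$ the *full* state. It has $\varphi_v=1$. There are at most eight other states, and each has $|\varphi_v|\le\eta$ by (2) and (3).

Up to a positive factor, $\mu_\sigma(s)$ equals
$$\Omega=\sum_{S\subseteq B}\tau(S)\prod_{v\in S}\varphi_v(J_v(S))\prod_{v\in B\setminus S}\varphi_v(\times).$$

*Step 2: one sum for each tree.* Identify a spanning tree of $I^*\cup\{o\}$ with its parent map $\pi$. This map sends each vertex of $I^*$ to a neighbor in $I^*\cup\{o\}$ and has no cycle. Call $I\subseteq I^*$ *$\pi$-closed* if $\pi(I)\subseteq I\cup\{o\}$.

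For $Q\subseteq I^*$, let $\omega(Q)$ count the maps that send each vertex of $Q$ to a neighbor in $I^*\cup\{o\}$ and have no cycle inside $Q$. Restricting any spanning tree shows that $\omega(Q)\ge1$. Also, $\omega$ is multiplicative over parts of $Q$ with no edge between them.

A tree $\pi$ for which $I(S)$ is closed consists of a spanning tree of $I(S)\cup\{o\}$ and one of the maps counted by $\omega(I^*\setminus I(S))$. Every such pair gives a tree, because a cycle that enters $I(S)$ cannot leave it. Hence
$$\tau(S)=\sum_\pi\frac{\mathbf 1\{I(S)\text{ is }\pi\text{-closed}\}}{\omega(I^*\setminus I(S))}.$$
Substituting this identity gives $\Omega=\sum_\pi\Omega_\pi$. It suffices to prove $\Omega_\pi>0$ for each fixed $\pi$.

*Step 3: local constraints.* A choice of states $a=(a_v)_{v\in B}$ defines
$$S_a=\{v:a_v\ne\times\},\qquad I_a=\{(v,x):v\in S_a,\ x\in a_v\}.$$
Call $a$ *admissible* if both of the following hold.

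- (i) The $\pi$-parent of each vertex of $I_a$ lies in $I_a\cup\{o\}$.
- (ii) Each vertex of $S_a\times\{-1,0,1\}$ with a neighbor in $I_a\cup\{o\}$ lies in $I_a$.

Following parents to the root, condition (i) gives $I_a\subseteq I(S_a)$. Condition (ii) gives the reverse inclusion. Conversely, if $I(S)$ is $\pi$-closed, the states defined by $S$ satisfy both conditions. So admissible choices correspond bijectively to sets $S\subseteq B$ with $I(S)$ $\pi$-closed, and
$$\Omega_\pi=\sum_{a\text{ admissible}}\frac{\prod_{v\in B}\varphi_v(a_v)}{\omega(I^*\setminus I_a)}.\tag{6}$$

*Step 4: factorization.* Call $v$ a *defect* of $a$ if its state is not full. Conditions (i) and (ii) are conjunctions of constraints, each involving the state of one vertex or the states of two adjacent vertices. The choice with no defects satisfies all of them.

A constraint meets at most one component of the defect set. Thus $a$ is admissible if and only if, for each component $U$ of its defect set, the choice that equals $a$ on $U$ and is full elsewhere is admissible.

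The numerator in (6) factors over these components. So does the denominator, because $I^*\setminus I_a$ lies above the defect set, and no lifted edge joins the parts above different components.

It follows that $\Omega_\pi=\Xi_w(B)$, where $w(U)$ is the sum of the terms of (6) whose defect set is exactly $U$. These weights are real, and $|w(U)|\le(8\eta)^{|U|}=\varepsilon_0^{|U|}$. Lemma 4(a) gives $\Omega_\pi>0$. ∎

### D.4 The labels are hard to tell apart

**An equivalent crowd with spammers.** With uniform truth, the labels of task $t$ have probability $2^{-|A_t|}f_t(s)$, where
$$f_t(s)=\frac12\sum_{g=\pm1}\prod_{i\in A_t}(1+g\,s_iY_{it})=\sum_{\substack{E\subseteq A_t\\|E|\text{ even}}}\ \prod_{i\in E}s_iY_{it}.$$
The full likelihood has degree at most $D$ in each temporary skill. We may therefore replace $\nu$ in (5) by the point mass at $0$ without changing $\mathbb P_\sigma$.

So $\mathbb P_\sigma$ is generated as follows. Draw $S$ with probability proportional to $F(S)$. Give each $v\in S$ an independent skill with law $\rho_{J_v(S)}$, and make all other temporary workers spammers. Removing a component $U$ from $S$ is injective and divides the weight by $F(U)$. Hence
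$$\Pr(U\text{ is a component of }G[S])\le F(U).\tag{7}$$

Couple the two signs by using the same $S$. By the definition of $\rho_J$, the skills of $v\in S$ can be written as $s_v^\sigma=e^{\sigma\delta x}\xi_v$ if $J_v(S)=\{x\}$, and as $s_v^\sigma=\xi_v$ otherwise, with $\xi_v$ common to both signs. All skills lie in $[0,e/3]$, and $|s_i^+-s_i^-|\le C\delta$ for every worker $i$. Therefore
$$c\le f_t(s^\pm)\le C,\qquad|f_t(s^+)-f_t(s^-)|\le C\delta.\tag{8}$$

**Bad tasks and bad sets.** Call a task *bad* if it contains distinct $u,u'\in P$ with $h_u+h_{u'}\ne0$. Call a connected set $U$ *bad* if one of its workers has a bad task, or if $|J_v(U)|\ge2$ for some $v\in U$. A connected superset of a bad set is bad.

**Lemma 6.** *(a) If task $t$ is not bad and has no worker in a bad component of $G[S]$, then $f_t(s^+)=f_t(s^-)$.*

*(b) If $U$ is connected and $|J_v(U)|\ge2$ for some $v\in U$, then $U$ contains all the temporary workers of a violated route $\gamma$ with $|\gamma|\ge1$.*

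*Proof.* (a) The function $f_t$ is a polynomial in the products $s_is_j$ over distinct $i,j\in A_t$. It suffices to check that none of these products depends on $\sigma$. This is immediate if both workers are permanent or if one is a spammer.

Otherwise we may assume that $i\in S$ and that $j$ is permanent or in the component of $i$. In the first case $-h_j\in J_i(S)$. In the second case $J_j(S)=-J_i(S)$. These sets have at most one element, so the factors that depend on $\sigma$ cancel.

(b) If all permanent neighbors $u$ of $U$ had $h_u=0$, every $J_v(U)$ would be contained in $\{0\}$. So some permanent neighbor $u$ has $h_u\ne0$. If $G[U\cup\{u\}]$ has an odd cycle, then that cycle and a shortest path to it from $u$ in this subgraph form a violated lollipop.

Otherwise $G[U\cup\{u\}]$ is connected and bipartite. Assign signs $x_i\in\{\pm1\}$ to its vertices, alternating along edges, with $x_u=h_u$. Suppose $x_v+h_{u'}=0$ held for every edge from $v\in U$ to $u'\in P$. Then $I(U)\subseteq\{(v,x_v):v\in U\}$, contrary to the hypothesis. So it fails on some edge $vu'$, and necessarily $u'\ne u$.

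Take a path from $u$ through $U$ to $v$, and extend it to $u'$. If this route has type $(u,u',\chi)$, then $x_v=\chi h_u$. Hence $h_u+\chi h_{u'}=\chi(x_v+h_{u'})\ne0$. ∎

**Expanding the log-likelihood ratio.** Let $\mathcal T(U)$ be the set of tasks with a worker in $U$, so $|\mathcal T(U)|\le D|U|$. Let $f_t^{\sigma,0}$ be the value of $f_t(s^\sigma)$ when $S=\emptyset$. For fixed labels $Y$, define
$$w^\sigma(U)=F(U)\ \mathbb E\Big[\prod_{t\in\mathcal T(U)}\frac{f_t(s^\sigma)}{f_t^{\sigma,0}}\ \Big|\ S=U\Big].$$
The workers of a task are pairwise adjacent, so each task meets at most one component of $G[S]$. Thus
$$\mathbb P_\sigma(Y)=\frac{\Xi_{w^\sigma}(V)}{\Xi_F(V)}\prod_t2^{-|A_t|}f_t^{\sigma,0}.$$

By (4) and (8),
$$|w^\pm(U)|\le(C\kappa)^{|U|},\qquad|w^+(U)-w^-(U)|\le\delta(C\kappa)^{|U|}.$$
By Lemma 6(a), $w^+(U)=w^-(U)$ unless $U$ is bad, and $f_t^{+,0}=f_t^{-,0}$ unless $t$ is bad.

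Let $\beta$ range over the bad sets and the bad tasks. A bad task $t$ is given size $0$ and $\mathcal T(t)=\{t\}$. For $\kappa_0$ small, Lemma 4(b) and (8) give
$$\log\frac{\mathbb P_+(Y)}{\mathbb P_-(Y)}=\sum_\beta\psi_\beta(Y),\qquad|\psi_\beta|\le C\delta\,q^{|\beta|},\tag{9}$$
where $q=C_4\kappa$ and $\psi_\beta$ depends only on the labels of $\mathcal T(\beta)$. We take $C_4$ large enough that also $F(U)\le q^{|U|}$.

**Bounding the divergence.** Given $(s^+,s^-)$, couple the two label vectors of each task maximally, independently across tasks. Call the resulting labels $Y^+$ and $Y^-$. By Lemma 6(a), (7) and (8), they differ on task $t$ with probability at most $C\delta m_t$, where
$$m_t=\sum_{\beta:\,t\in\mathcal T(\beta)}q^{|\beta|}.$$
Using (9) and then Lemma 3,
$$\begin{aligned}\mathrm{KL}(\mathbb P_+\|\mathbb P_-)+\mathrm{KL}(\mathbb P_-\|\mathbb P_+)&=\sum_\beta\mathbb E\big[\psi_\beta(Y^+)-\psi_\beta(Y^-)\big]\\&\le C\delta^2\sum_\beta q^{|\beta|}\sum_{t\in\mathcal T(\beta)}m_t\\&=C\delta^2\sum_tm_t^2\ \le\ C\delta^2\sum_\beta p^{|\beta|},\end{aligned}$$
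where $p=C_5\kappa^2$. Decrease $\kappa_0$ so that $\Delta^2p\le1/2$.

It remains to compare the last sum with $Z_h$.

- Each bad task yields its own violated one-edge route, of weight $1$.
- The connected sets that meet a given bad task contribute at most $D\sum_{m\ge1}(\Delta^2p)^m\le D$.
- By Lemma 6(b), every other bad set contains the temporary workers of a violated route $\gamma$ with $|\gamma|\ge1$. For a given $\gamma$, such sets contribute at most $\sum_{m\ge|\gamma|}(\Delta^2p)^m\le2(\Delta^2p)^{|\gamma|}$.

Therefore $\sum_\beta p^{|\beta|}\le(D+1)Z_h(\Delta^2p)$, and
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\delta^2Z_h(C\kappa^2).$$
Together with Lemma 5, this proves Theorem 3. ∎
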